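# Proper Revision of Horn Formulas with Unique Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A definite Horn formula has unique heads if no variable is the head of two clauses. Such formulas can be learned and revised efficiently with membership and equivalence queries, but the known algorithms work with general Horn formulas. We ask whether the heads can be kept unique, and find opposite answers for the hypotheses and for the final result. If every hypothesis must have unique heads, then revising an $m$-clause formula at distance $d$ can take $(m/d)^{\Omega(d)}$ queries, and learning over $n$ variables takes $2^{\Omega(n)}$ queries, regardless of running time. If only the result must have unique heads, no additional query is needed. We give a polynomial-time algorithm that converts a definite Horn formula into an equivalent one with unique heads whenever one exists. This also settles Liberatore's single-head equivalence problem.

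**Keywords:** theory revision, Horn formulas, proper learning, query learning, single-head formulas

## 1. Introduction

The difficulty of a learning problem depends both on the concepts to be learned and on the representations the learner may use. A learner is *proper* if it uses only representations of the same kind as its target. Properness is especially natural in theory revision, where the learner repairs a nearly correct theory (Mooney, 1995). The author of that theory chose its form, and may reasonably want proposed corrections, or at least the final one, in the same form.

Goldsmith and Sloan (2005) studied the revision of definite Horn formulas with *unique heads*, which give each variable at most one explanation. Their algorithm uses $O(m^5+dm^3+d\log n)$ queries, where $m$ is the number of clauses, $n$ the number of variables, and $d$ the number of edits needed. Both the initial formula and the target have unique heads. However, the algorithm ends by calling a procedure for general Horn formulas (Goldsmith et al., 2004), so neither its hypotheses nor its result are guaranteed to have unique heads. The same is true of the Horn learning algorithm of Angluin et al. (1992).

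We ask whether it is necessary to leave the class. To our knowledge this question has not been considered, either for revision or for learning.

### 1.1 Unique Heads in Every Hypothesis

Our first main result, Theorem 4, rules out efficient proper revision. An algorithm whose equivalence queries all have unique heads can be forced to ask $(3m/d)^{\lfloor d/10\rfloor}$ queries on a formula with $n=m$. Trying all revisions in order of the number of edits takes $(mn)^{O(d)}$ queries. Thus, for $d\le m^{1-\delta}$ with $\delta>0$ fixed, exhaustive search is optimal on these formulas up to the constant in the exponent. Exponential lower bounds also hold when only deletions are needed, and for learning without an initial formula.

The closest earlier lower bound for revision is that of Goldsmith et al. (2002) for monotone DNF. It excludes polylogarithmic dependence on $m$, while ours excludes every polynomial in $m$, $d$ and $n$. The adversary is the standard one of Angluin (1988), and the new ingredient is the family of targets. In the terminology of Hellerstein et al. (1996), this family shows that the class has no polynomial certificates.

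### 1.2 Unique Heads in the Result

Once the target has been identified as a general Horn formula, restoring unique heads is a purely computational problem. Liberatore (2020) studied it under the name *single-head equivalence*, because variables can be eliminated from single-head formulas in polynomial time. He asked whether the conversion can be done in polynomial time, and gave a polynomial algorithm that is complete on a class containing the acyclic formulas. His later algorithm is complete on all definite Horn formulas, but may take exponential time (Liberatore, 2023). The more general problem of minimizing the number of clauses is NP-hard (Ausiello et al., 1986); see Boros et al. (2026) for recent approximation results.

Our second main result, Theorem 16, is a complete polynomial-time conversion algorithm. Consequently, the efficient learning and revision algorithms above can return a formula with unique heads, although no efficient algorithm can find it using only such formulas as hypotheses.

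Like Liberatore (2023), and Maier (1980) before him, we treat clauses with equivalent bodies together. The difficult step is to distribute the available heads among these bodies. We show that every valid distribution splits the bodies into cyclically arranged groups, that any such splitting can be used without backtracking, and that one can be found with a PQ-tree.

### 1.3 Overview of the Remaining Sections

Section 2 contains definitions and one subroutine. Section 3 proves the lower bounds, Section 4 gives the conversion algorithm, and Section 5 lists open questions.

## 2. Preliminaries

Let $V$ be a set of $n$ variables. We identify an *instance* with the set of variables it makes true. A *definite Horn clause* $B\to h$ has a *body* $B\subseteq V$ and a *head* $h\in V$. It is falsified by $X$ when $B\subseteq X$ and $h\notin X$. Clauses with $h\in B$ are discarded. A *definite Horn formula* is a conjunction of such clauses, and it is a *unique-head formula* if their heads are distinct.

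A general Horn formula may also have headless clauses. These are falsified by $V$, so a Horn formula that has $V$ as a model is definite.

For a definite Horn formula $\theta$, let $\theta[X]$ be the least model of $\theta$ containing $X$. Forward chaining computes it in polynomial time, and $\theta$ implies $B\to h$ exactly when $h\in\theta[B]$. A variable $h$ is a head of $\theta$ exactly when $V\setminus\{h\}$ is not a model. Hence equivalent definite Horn formulas have the same set of heads.

### 2.1 Revision

We use the model of Goldsmith and Sloan (2005). A *deletion* fixes one occurrence of a variable to a constant, which removes a body variable, a head, or a clause. An *addition* inserts a variable into a body. The *revision distance* $dist(\varphi,\psi)$ is the least number of these edits that turns $\varphi$ into a formula equivalent to $\psi$.

A *membership query* asks whether an instance satisfies the target. An *equivalence query* proposes a hypothesis over $V$, and receives either confirmation or an instance on which the hypothesis is wrong. A *revision algorithm* is given $\varphi$ and must identify the target using these queries. It is *efficient* if the number of queries is polynomial in the distance, the number $m$ of clauses of $\varphi$, and $\log n$.

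We call a learning or revision algorithm *proper* if all its hypotheses are unique-head formulas. They need not be close to $\varphi$. All algorithms in this paper are deterministic.

### 2.2 Cyclic Orders with One Ascent

A *preorder* is a reflexive, transitive relation $\le$. Elements $x,y$ are *equivalent* if $x\le y$ and $y\le x$. A *ranking* is a preorder in which any two elements are comparable. We write $A<B<C$ for the ranking with these classes, omitting empty ones.

We describe a cyclic order on a set $J$ by its successor function $\sigma$. A preorder has an *ascent* at $j$ if $\sigma(j)\not\le j$. It has at most one ascent exactly when the cycle, read from a suitable starting point, is nonincreasing. In that case the preorder is a ranking.

We use the following theorem of Booth and Lueker (1976). Given subsets of a finite set, one can decide in polynomial time whether some linear order makes each subset consecutive. If so, one can construct a rooted tree whose leaves are the elements and whose internal nodes are marked P or Q. The valid orders are exactly the leaf orders obtained by permuting the children of each P-node arbitrarily, and keeping or reversing the order of the children of each Q-node.

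**Lemma 1** *Given rankings of a set $J$, one can find in polynomial time a cyclic order in which each has at most one ascent, or determine that none exists.*

**Proof** Fix $r\in J$, and read a cyclic order as a linear order of $J\setminus\{r\}$ starting after $r$. A ranking has at most one ascent exactly when the following hold.

1. The elements not equivalent to $r$ are consecutive.
2. Those strictly below $r$ precede those strictly above $r$, and within each of these two groups, higher elements precede lower ones.

Build the PQ-tree for the requirements of the first kind. A requirement that $x$ precede $y$ then prescribes the order of two children of their lowest common ancestor, and affects no other node. So each node can be handled separately, by topological sorting at a P-node and by trying both directions at a Q-node. ■

This way of imposing precedence requirements on a PQ-tree appears in Klavík et al. (2017).

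## 3. Lower Bounds for Proper Revision

We construct a function $f$ that has no unique-head formula, although exponentially many unique-head formulas each differ from it on a single instance.

### 3.1 Construction

Fix $p\ge2$, and take indices modulo $p$. The variable set $V$ is the union of $p$ blocks $K_a=\{x_a^0,x_a^1,z_a\}$. Put

$$Z=\{z_1,\dots,z_p\},\qquad G_a=(Z\setminus\{z_a\})\cup\{x_{a+1}^0,x_{a+1}^1\}.$$

Note that $G_a$ is disjoint from $K_a$. The *keys* are $Z$ and the $2p$ sets $G_a\cup\{x_a^i\}$. Let $f$ be the function whose models are $V$ and the sets containing no key.

For $\varepsilon\in\{0,1\}^p$, write $u_a=x_a^{\varepsilon_a}$ and $w_a=x_a^{1-\varepsilon_a}$, and define

$$\psi_\varepsilon=\bigwedge_{a=1}^p\Big((Z\to u_a)\wedge(G_a\cup\{u_a\}\to w_a)\wedge(G_a\cup\{w_a\}\to z_a)\Big),$$

$$X_\varepsilon=Z\cup\{u_1,\dots,u_p\}.$$

Each $\psi_\varepsilon$ is a unique-head formula, and the $2^p$ instances $X_\varepsilon$ are distinct.

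### 3.2 Analysis

**Lemma 2** *The formula $\psi_\varepsilon$ differs from $f$ exactly on $X_\varepsilon$.*

**Proof** Every body of $\psi_\varepsilon$ is a key, so every model of $f$ satisfies $\psi_\varepsilon$. The instance $X_\varepsilon$ is not a model of $f$. It satisfies $\psi_\varepsilon$, because it contains every $u_a$ and contains no $G_a$.

Now let $X$ be a model of $\psi_\varepsilon$ containing a key. If that key is $G_a\cup\{u_a\}$, then $X$ also contains $G_a\cup\{w_a\}$. If $X$ contains $G_a\cup\{w_a\}$, then it contains $z_a$ and hence $Z$. So in all cases $Z\subseteq X$, which gives $X_\varepsilon\subseteq X$.

If $X\ne X_\varepsilon$, then $X$ contains some $w_{a+1}$. It therefore contains $G_a\cup\{u_a\}$, and so also $w_a$. Continuing around the blocks gives $X=V$. ■

**Lemma 3** *In every Horn formula for $f$, some variable is the head of two clauses.*

**Proof** Suppose not. Since $V$ is a model of $f$, there is then a unique-head formula $\chi$ for $f$.

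Every key meets $K_a$, so $V\setminus K_a$ is a model. For a nonempty proper subset $S$ of $K_a$, the instance $V\setminus S$ is not a model: it contains $Z$ if $z_a\notin S$, and it contains some $G_a\cup\{x_a^i\}$ otherwise. In particular, every variable $v$ is the head of a clause. Denote its body by $b(v)$.

Since $V\setminus K_a$ is a model, $b(z_a)$ contains one of $x_a^0,x_a^1$. Choose such a variable and call it $y_a$. Then $z_a\notin b(y_a)$, for otherwise $V\setminus\{y_a,z_a\}$ would satisfy $\chi$.

The instance $b(y_a)$ falsifies $\chi$, so it contains a key. Every key that omits $z_a$ contains $G_a$. Thus $y_{a+1}\in b(y_a)$ for every $a$, and $V\setminus\{y_1,\dots,y_p\}$ satisfies $\chi$. This is a proper subset of $V$ containing the key $Z$, a contradiction. ■

**Theorem 4** *Let $p\ge2$ and $m=n=3p$.*

*(a) There is an $m$-clause unique-head formula such that, for $10\le d\le10p$, every proper revision algorithm for it asks at least*
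$$\binom{p}{\lfloor d/10\rfloor}\ge(3m/d)^{\lfloor d/10\rfloor}$$
*queries on some unique-head target at distance at most $d$.*

*(b) There is an $m$-clause unique-head formula such that every proper revision algorithm for it asks at least $2^p-1$ queries on some target obtained by $5p$ deletions from its bodies.*

*(c) Every proper learning algorithm for unique-head formulas asks at least $2^{n/3}-1$ queries on some target.*

**Proof** Suppose the target is one of $M$ formulas $\psi_\varepsilon$. The adversary answers membership queries according to $f$. Given a hypothesis, it returns an instance on which the hypothesis differs from $f$; Lemma 3 guarantees one. By Lemma 2, each answer is valid for all but at most one of the $M$ targets. So at least $M-1$ queries are needed before only one target remains. Taking $M=2^p$ proves (c).

For (a), let the initial formula be $\psi_{0\cdots0}$. Changing $\varepsilon_a$ takes ten edits: four in each of the clauses with heads $x_a^0$ and $x_a^1$, and two in the clause with head $z_a$. Use the zero vector and the vectors with exactly $\lfloor d/10\rfloor$ ones. The displayed inequality follows from $\binom pk\ge(p/k)^k$.

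For (b), let the initial formula give each $v\in K_a$ the body $(G_a\cup K_a)\setminus\{v\}$. We obtain $\psi_\varepsilon$ by deleting, for each $a$, three variables from the body of $u_a$, one from that of $w_a$, and one from that of $z_a$. ■

Allowing a small number of repeated heads does not remove the difficulty.

**Corollary 5** *Let $n=3p(s+1)$ with $p\ge 2$. Suppose hypotheses may be any Horn formulas in which at most $s$ variables are heads of more than one clause. Then learning unique-head formulas takes at least $(2^p-1)/(s+1)$ queries in the worst case, and so does revising them at distance at most $5n/3$. This bound is superpolynomial when $s=o(n/\log n)$.*

**Proof** Take $s+1$ disjoint copies of the variables. Let $f^*$ and $\psi^*_\varepsilon$ be the conjunctions of the copies of $f$ and of $\psi_\varepsilon$, and use the initial formula of Theorem 4(b) on every copy.

Suppose an allowed hypothesis represents $f^*$. Some copy contains no repeated head. Setting all variables outside that copy to true contradicts Lemma 3.

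The adversary can therefore answer according to $f^*$. If $\psi^*_\varepsilon$ differs from $f^*$ on an instance, then that instance equals $X_\varepsilon$ on some copy. So each answer excludes at most $s+1$ targets. ■

## 4. Restoring Unique Heads

We now give an algorithm that takes a definite Horn formula $\theta$ and finds an equivalent unique-head formula if there is one. Section 4.1 reduces this task to a problem about preorders, and Sections 4.2 and 4.3 solve that problem. Section 4.4 draws the consequences, and Section 4.5 gives an example run.

### 4.1 Reduction to an Assignment Problem

An *assignment problem* consists of a finite nonempty set $N$ of *nodes*, a finite set $H$ of *heads*, and a preorder $\le_h$ on $N$ for each $h\in H$. For $i,j\in N$ and $T\subseteq N$, put

$$D(i,j)=\{h\in H: j\not\le_h i\},\qquad D(T)=\bigcup_{i,j\in T}D(i,j).$$

Nodes will stand for bodies, and $D(i,j)$ will be the set of heads needed to derive body $j$ from body $i$. (Bérczi et al., 2022, use numerical costs between bodies in a similar way.) We say that $h$ is *constant* on $T$ if $h\notin D(T)$, that is, if all nodes of $T$ are equivalent under $\le_h$. Transitivity gives

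$$D(i,l)\subseteq D(i,j)\cup D(j,l).\tag{1}$$

Given a map $\pi:H\to N$, an *exit* from $R\subseteq N$ is a pair $(i,j)$ with $i\in R$, $j\notin R$, and $\pi(D(i,j))\subseteq R$. The map $\pi$ is a *solution* if every nonempty proper subset of $N$ has an exit.

The *span* of a clause $B\to h$ of $\theta$ is $\theta[B]$. For a model $E$ of $\theta$, let $\theta_{\le E}$ consist of the clauses whose span is contained in $E$, and $\theta_{<E}$ of those whose span is properly contained in $E$. Let $H_E$ be the set of heads of $\theta_{\le E}$ that are not heads of $\theta_{<E}$. Algorithm 1 solves one assignment problem for each span.

---

**Algorithm 1** MAKEUNIQUE$(\theta)$

1. If the sets $H_E$, for the spans $E$ of $\theta$, are not pairwise disjoint, return "Failure".
2. For each span $E$, in order of nondecreasing size:
   - (a) Let $\beta$ be the conjunction of the formulas $\chi_{E'}$ for the spans $E'\subsetneq E$. Let $B_1,\dots,B_k$ be the bodies of the clauses with span $E$. Put $N=\{1,\dots,k\}$ and $H=H_E$.
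   - (b) If $\beta[B_i\cup H]\ne E$ for some $i$, return "Failure".
   - (c) Define $j\le_h i$ to mean $B_j\subseteq\beta[B_i\cup(H\setminus\{h\})]$.
   - (d) Find a solution $\pi$ of this assignment problem. If there is none, return "Failure".
   - (e) Put $\chi_E=\bigwedge_{h\in H}(B_{\pi(h)}\to h)$.
3. Return the conjunction of all the $\chi_E$.

---

The relations in step (c) are preorders because $\beta[\cdot]$ is a closure operator. The next lemma is essentially known (see Liberatore, 2023).

**Lemma 6** *Let $\theta\equiv\psi$ be definite Horn formulas, and let $E$ be a model. Then $\theta_{\le E}\equiv\psi_{\le E}$ and $\theta_{<E}\equiv\psi_{<E}$. If $\psi$ has unique heads, then $H_E$ is the set of heads of the clauses of $\psi$ with span $E$.*

**Proof** Consider a clause of $\psi$ with span $E'$. Forward chaining in $\theta$ from its body stays inside $E'$, so it uses only clauses of $\theta_{\le E'}$. Thus $\theta_{\le E'}$ implies the clause. This and the symmetric statement give both equivalences. The last claim follows because equivalent formulas have the same heads. ■

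**Lemma 7** *In the iteration for $E$, suppose that $\beta\equiv\theta_{<E}$ and that $\beta$ has unique heads, none in $H$. For $\pi:H\to N$, let*
$$\gamma_\pi=\beta\wedge\bigwedge_{h\in H}(B_{\pi(h)}\to h).$$
*Then $\theta_{\le E}$ implies $\gamma_\pi$. The two are equivalent if and only if step (b) does not fail and $\pi$ is a solution.*

**Proof** The implication holds because $H\subseteq E=\theta_{\le E}[B_i]$ for every $i$. So equivalence holds exactly when $\gamma_\pi[B_i]=E$ for all $i$. Since $\gamma_\pi[B_i]\subseteq\beta[B_i\cup H]\subseteq E$, this requires that step (b) not fail, which we now assume.

For $A,A'\subseteq H$, we claim that

$$\beta[B_i\cup A]\cap\beta[B_i\cup A']=\beta[B_i\cup(A\cap A')].$$

The right side is clearly contained in the left. For the converse, take $v$ in the left side and use induction on the step at which $v$ is derived from $B_i\cup A$. If $v\in B_i$, there is nothing to prove. If $v\in H\setminus B_i$, then $v\in A\cap A'$, because $v$ is not a head of $\beta$. Otherwise both derivations of $v$ use the one clause of $\beta$ with head $v$. Its body lies in both closures and is derived earlier, so the induction hypothesis applies to the body. This proves the claim.

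Any $A\subseteq H$ is the intersection of $H$ and the sets $H\setminus\{h\}$ with $h\notin A$. The claim therefore gives

$$B_j\subseteq\beta[B_i\cup A]\quad\Longleftrightarrow\quad D(i,j)\subseteq A.\tag{2}$$

Suppose $\pi$ is a solution. Fix $i$, and put $X=\gamma_\pi[B_i]$ and $R=\{j:B_j\subseteq X\}$. Then $i\in R$ and $\pi^{-1}(R)\subseteq X$. By (2), an exit $(i',j)$ from $R$ would give $B_j\subseteq X$, contrary to $j\notin R$. Hence $R=N$, so $H\subseteq X$ and $X=E$.

Suppose instead that a nonempty proper subset $R$ has no exit. Take $i\in R$ and put $X=\beta[B_i\cup\pi^{-1}(R)]$. By (2), $X$ contains no $B_j$ with $j\notin R$. So $X$ is a model of $\gamma_\pi$ that contains $B_i$ but not all of $E$. ■

**Lemma 8** *MAKEUNIQUE returns a unique-head formula equivalent to $\theta$ if one exists, and returns "Failure" otherwise.*

**Proof** By induction and Lemma 7, each completed iteration has $\beta\wedge\chi_E\equiv\theta_{\le E}$. Indeed, this statement for the spans properly contained in $E$ gives $\beta\equiv\theta_{<E}$, and step 1 supplies the other assumptions of Lemma 7. So any formula returned has unique heads and is equivalent to $\theta$.

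Now suppose $\theta$ is equivalent to a unique-head formula $\psi$. By Lemma 6, step 1 does not fail. In the iteration for $E$, let $C_h\to h$ be the clause of $\psi$ with head $h\in H$. Lemma 6 gives

$$\beta\wedge\bigwedge_{h\in H}(C_h\to h)\equiv\theta_{\le E}.$$

The set $\beta[C_h]$ omits $h$. It therefore satisfies $\theta_{<E}$ but not $\theta_{\le E}$, and so contains some $B_i$. Put $\pi(h)=i$. Then $\gamma_\pi$ implies every $C_h\to h$, so $\gamma_\pi\equiv\theta_{\le E}$. By Lemma 7, the iteration does not fail. ■

### 4.2 Rings

A *ring* of length $t\ge2$ is a partition $T_1,\dots,T_t$ of $N$, with an *entry* $j_a\in T_a$ in each part, such that the sets

$$\Delta_a=D(T_a)\cup D(j_a,j_{a+1})$$

are pairwise disjoint. Indices are taken modulo $t$. Thus $\Delta_a$ contains the heads needed to move within $T_a$ and on to the next part.

If $h\notin\Delta_a$, then $h$ is constant on $T_a$ and $j_{a+1}\le_h j_a$. Applying this to successive parts gives

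$$j_a\le_h x\qquad\text{whenever } h\in\Delta_a \text{ and } x\notin T_a.\tag{3}$$

The next proof contracts cycles, in the manner of Edmonds (1967) and, for directed hypergraphs, Allamigeon (2014).

**Lemma 9** *An assignment problem that has a solution and at least two nodes has a ring.*

**Proof** Let $\pi$ be a solution. Consider the partitions of $N$ into at least two parts such that $\pi(D(T))\subseteq T$ for each part $T$. The partition into singletons is one of them. Choose one with the fewest parts, and choose an exit from each part.

Following these exits leads to a cycle of distinct parts $T_1,\dots,T_t$ with $t\ge2$. Let $j_{a+1}$ be the node at which the exit from $T_a$ ends. By (1), $\pi(\Delta_a)\subseteq T_a$, so the sets $\Delta_a$ are disjoint.

Let $U=T_1\cup\dots\cup T_t$. A head in no $\Delta_a$ is constant on each part and nonincreasing around the cycle, so it is constant on $U$. Hence $\pi(D(U))\subseteq U$. If $U\ne N$, merging these parts would contradict the choice of the partition. So $U=N$. ■

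A problem may have many rings. The following lemma shows that any of them can be used.

**Lemma 10** *Fix a ring. The assignment problem has a solution if and only if its restriction to each part has one. Solutions for the parts can be combined in polynomial time.*

**Proof** Suppose $\pi_a:H\to T_a$ solves the restriction to $T_a$, for each $a$. Put $\pi(h)=\pi_a(h)$ for $h\in\Delta_a$, and assign the remaining heads arbitrarily. Let $R$ be a nonempty proper subset of $N$. If $R$ splits some $T_a$, then an exit from $R\cap T_a$ under $\pi_a$ is an exit from $R$. Otherwise there is an $a$ with $T_a\subseteq R$ and $T_{a+1}\cap R=\emptyset$, and $(j_a,j_{a+1})$ is an exit.

Conversely, let $\pi$ be a solution. Fix a part $T$ with entry $j$, and put $Y=D(T)$. Let $\rho:N\to T$ fix the nodes of $T$ and send all others to $j$. We show that $\pi'=\rho\circ\pi$ solves the restriction to $T$.

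Suppose a nonempty $R\subsetneq T$ has no exit within $T$ under $\pi'$. Define

$$R'=\{x\in N:\ \pi'(D(i,x)\cap Y)\subseteq R\text{ for some }i\in R\}.$$

Then $R'\cap T=R$, so $R'$ is a nonempty proper subset of $N$.

Suppose $x\in R'\setminus T$, with $i$ as in the definition. By (3), $D(x,j)\cap Y=\emptyset$. Since $D(i,j)\subseteq Y$, it follows from (1) that $D(i,j)\subseteq D(i,x)\cap Y$, and so $j\in R$. Thus $\rho(R')\subseteq R$, whether or not such an $x$ exists.

Now take an exit $(x,y)$ from $R'$ under $\pi$. We have $\pi'(D(x,y))\subseteq\rho(R')\subseteq R$. Together with $x\in R'$ and (1), this gives $y\in R'$, a contradiction. ■

These two lemmas justify Algorithm 2, provided FINDRING returns a ring whenever one exists.

---

**Algorithm 2** ASSIGN$(N)$

1. If $|N|=1$, return the constant map.
2. Call FINDRING$(N)$. If it finds no ring, return "Failure".
3. Call ASSIGN on each part of the ring. If any call fails, return "Failure".
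4. Combine the solutions as in Lemma 10, and return the result.

---

### 4.3 Finding a Ring

We look for a ring in two stages, finding first the set of entries and then their cyclic order. The analysis follows a ring of minimum length, which we call a *shortest* ring.

A *lower set* is a set of the form $\{x:x\le_h y\}$, with $h\in H$ and $y\in N$.

**Lemma 11** *In a shortest ring, if $b\notin\{a,a+1\}$, then some lower set contains $T_a\cup\{j_{a+1}\}$ and is disjoint from $T_b$.*

**Proof** Merge $T_b,T_{b+1},\dots,T_a$ into one part $T$ with entry $j_b$. The resulting partition has fewer parts, but at least two, so it is not a ring. The sets $\Delta_c$ of the unmerged parts are unchanged. Hence one of them contains a head $h\in D(T)\cup D(j_b,j_{a+1})$.

This head lies in none of $\Delta_b,\dots,\Delta_a$. So it is constant on each merged part, and

$$j_{a+1}\le_h j_a\le_h\dots\le_h j_b.$$

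It follows that $h\notin D(j_b,j_{a+1})$. Therefore $h\in D(T)$, which forces $j_b\not\le_h j_a$. The lower set $\{x:x\le_h j_a\}$ is as required. ■

For $u\in N$, let $\Gamma_u$ be the graph on $N\setminus\{u\}$ in which two nodes are adjacent if some lower set contains both but omits $u$. Fix two distinct nodes $r,r'$, called the *anchors*. We say that $u$ *shields* a node $x\ne u$ if the component of $x$ in $\Gamma_u$ contains no anchor. An anchor is never shielded.

**Lemma 12** *Suppose the anchors are entries of a shortest ring.*

*(a) The entry $j_a$ shields every other node of $T_a$.*

*(b) If $u\in T_b$ shields $x$, then $x\in T_b$ or $x\in T_{b-1}\setminus\{j_{b-1}\}$.*

**Proof** For (a), suppose a lower set of the head $h$ contains a node of $T_a$ and a node outside $T_a$. If $h\notin\Delta_a$, it contains $j_a$ because $h$ is constant on $T_a$. If $h\in\Delta_a$, it contains $j_a$ by (3). So no edge of $\Gamma_{j_a}$ leaves $T_a\setminus\{j_a\}$, and this set contains no anchor.

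For (b), Lemma 11 shows that $T_a\cup\{j_{a+1}\}$ is a clique of $\Gamma_u$ whenever $a\notin\{b-1,b\}$. Consecutive cliques overlap. So $j_{b-1}$ and all nodes outside $T_{b-1}\cup T_b$ lie in one component. This component contains every entry other than $j_b$, and hence an anchor. ■

*Pruning* is the following procedure. Start with $J=N$. While some node of $J$ is shielded by another node of $J$, remove one such shielded node. The graphs $\Gamma_u$ stay fixed throughout.

**Lemma 13** *If the anchors are entries of a shortest ring, then pruning ends with the set of entries of a shortest ring, and this set contains both anchors.*

**Proof** We maintain a shortest ring whose entries lie in $J$ and include the anchors. Removing a node that is not an entry preserves this property.

Suppose $j_a$ is removed because $u\in J$ shields it. Then $j_a$ is not an anchor, and Lemma 12(b) gives $u\in T_a$. We show that $u$ can replace $j_a$ as the entry of $T_a$.

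By (1), $D(u,j_{a+1})\subseteq\Delta_a$. Next let $h\notin D(j_{a-1},j_a)$. The lower set $\{x:x\le_h j_{a-1}\}$ contains both $j_{a-1}$ and $j_a$. These nodes are not adjacent in $\Gamma_u$, since $u$ shields $j_a$ but, by Lemma 12(b), does not shield $j_{a-1}$. So the lower set contains $u$. This proves $D(j_{a-1},u)\subseteq D(j_{a-1},j_a)$. The replacement thus enlarges none of the sets $\Delta_c$, and we still have a ring.

When pruning stops, Lemma 12(a) shows that $J$ contains only entries. ■

It remains to order $J$ and distribute the other nodes. The following definitions apply to the result $J$ of pruning with any pair of anchors.

If $h$ is constant on $J$, its *support* is the set of nodes not equivalent under $\le_h$ to the nodes of $J$. The *clusters* are the classes of the finest partition of $N\setminus J$ that splits no support. For a cluster $C$ and $j\in J$, put

$$O(C)=\{u\in J:u\text{ shields every node of }C\},\qquad Y(C,j)=D(C\cup\{j\})\cap D(J).$$

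A cyclic order $\sigma$ on $J$ is *admissible* if

- **(A1)** the sets $D(j,\sigma(j))$, for $j\in J$, are pairwise disjoint; and
- **(A2)** each cluster $C$ has a node $j\in O(C)$ with $O(C)\subseteq\{j,\sigma(j)\}$ and $Y(C,j)\subseteq D(j,\sigma(j))$.

**Lemma 14** *An admissible order yields a ring, by placing each cluster in the part of a node $j$ given by (A2). If the anchors are entries of a shortest ring, then an admissible order exists.*

**Proof** Let $\sigma$ be admissible. Let $T^j$ consist of $j$ and the clusters placed with it. We must show that each head $h$ lies in $D(T^j)\cup D(j,\sigma(j))$ for at most one $j$.

Suppose first that $h\in D(J)$. If $h\in D(T^j)$, then $h\in Y(C,j)$ for some cluster $C\subseteq T^j$, and so $h\in D(j,\sigma(j))$. The claim now follows from (A1).

Suppose instead that $h\notin D(J)$. Then $h$ lies in no $D(j,\sigma(j))$, and it lies in $D(T^j)$ only if its support meets $T^j$. A support meets at most one cluster, so the claim follows again.

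For the second statement, take the ring of Lemma 13, with $\sigma(j_a)=j_{a+1}$. Condition (A1) holds by the definition of a ring. If the support of $h$ meets $T_a$, then $h\in\Delta_a$. So each support, and hence each cluster, lies within one part.

For a cluster $C\subseteq T_a$, Lemma 12 gives $j_a\in O(C)\subseteq\{j_a,j_{a+1}\}$. A head in $Y(C,j_a)$ belongs to $\Delta_a$. It is not constant on $J$, so it also belongs to some $D(j_b,j_{b+1})$. Disjointness gives $b=a$, which proves (A2). ■

**Lemma 15** *One can find an admissible order, or determine that none exists, in polynomial time.*

**Proof** If $|J|=2$, there is only one order to check. For $|J|\ge3$, we express admissibility in the form required by Lemma 1.

Condition (A1) says that each $\le_h$ has at most one ascent on $J$. We check that these preorders are rankings on $J$, and include them. Condition (A2) is impossible unless $|O(C)|\in\{1,2\}$ for every cluster $C$.

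*Case 1: $O(C)=\{j\}$.* For each $h\in Y(C,j)$, we need $\sigma(j)\notin L$, where $L=\{x\in J:x\le_h j\}$. This is impossible if $L=J$. Otherwise include the ranking

$$\{j\}<L\setminus\{j\}<J\setminus L.$$

If this ranking has at most one ascent, that ascent is at $j$ and leads to the top class, so $\sigma(j)\notin L$. Conversely, if (A1) holds and $\sigma(j)\notin L$, then $\le_h$ is nonincreasing from $\sigma(j)$ around to $j$. The new ranking is then nonincreasing along the same path.

*Case 2: $O(C)=\{j,j'\}$.* We need either $\sigma(j)=j'$ and $Y(C,j)\subseteq D(j,j')$, or the same with $j$ and $j'$ exchanged. The two inclusions can be tested in advance. If neither holds, there is no admissible order. If both hold, include the ranking $\{j,j'\}<J\setminus\{j,j'\}$, which has at most one ascent exactly when $j$ and $j'$ are adjacent. If only one holds, say the first, include $\{j'\}<\{j\}<J\setminus\{j,j'\}$, which has at most one ascent exactly when $\sigma(j)=j'$.

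There are polynomially many rankings, so Lemma 1 applies. ■

---

**Algorithm 3** FINDRING$(N)$

1. For each pair of distinct anchors $r,r'\in N$:
   - (a) Prune $N$ to obtain $J$, and compute the clusters.
   - (b) If $J$ has an admissible order, return the ring given by Lemma 14.
2. Return "No ring".

---

### 4.4 Conversion and Revision

**Theorem 16** *There is a polynomial-time algorithm that, given a definite Horn formula, finds an equivalent unique-head formula or correctly reports that none exists.*

**Proof** By Lemma 14, anything FINDRING returns in step 1 is a ring. If a ring exists, then some pair of anchors consists of entries of a shortest ring, and that pair succeeds. There are at most $|N||H|$ lower sets, so the graphs $\Gamma_u$, the pruned set and the clusters can be computed in polynomial time. With Lemma 15, this shows that FINDRING runs in polynomial time.

Lemmas 9 and 10 now show that ASSIGN is correct. Each recursive step partitions its nodes into at least two parts, so there are fewer than $2|N|$ calls in all. MAKEUNIQUE solves at most one assignment problem per clause of its input, and it is correct by Lemma 8. ■

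**Corollary 17** *Using Horn hypotheses, unique-head formulas can be revised in polynomial time with $O(m^5+dm^3+d\log n)$ queries so that the result is a unique-head formula obtainable from the initial formula by edits. They can also be learned in polynomial time with Horn hypotheses and a unique-head result.*

**Proof** The algorithm of Goldsmith and Sloan (2005, Theorem 8) returns a Horn formula equivalent to the target, in polynomial time and with the stated number of queries. That formula has $V$ as a model, so it is definite, and Theorem 16 applies. The heads of the result are those of the target, and hence are heads of the initial formula. So the result can be reached by deleting clauses and editing bodies.

For learning, apply Theorem 16 to the output of the algorithm of Angluin et al. (1992), which identifies any Horn formula in polynomial time using Horn hypotheses. ■

The result need not use the fewest possible edits. Greiner (1999) proved that several problems of finding best revisions are hard, and a short argument gives hardness here too.

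**Proposition 18** *Computing $dist(\varphi,\psi)$ for given unique-head formulas $\varphi$ and $\psi$ is NP-hard.*

**Proof** Let $G$ be a loopless digraph on $V$, with $n\ge2$ vertices and $e$ arcs. Let $\varphi_G$ give each variable one clause, whose body is its set of out-neighbors. Then $V\setminus S$ is a model of $\varphi_G$ exactly when every vertex of $S$ has an out-neighbor in $S$.

Consequently, the models are exactly $\emptyset$ and $V$ if and only if $G$ has a cycle and every cycle contains all the vertices. This holds exactly when $G$ is a Hamiltonian cycle with no other arcs. Let $\psi$ be the formula of any such cycle.

A revision of $\varphi_G$ equivalent to $\psi$ must keep every head, so it is the formula of a Hamiltonian cycle. Hence $dist(\varphi_G,\psi)\le e-n$ if and only if $G$ contains a Hamiltonian cycle. ■

### 4.5 An Example Run of MAKEUNIQUE

Let $V=\{x_1,\dots,x_6\}$, write bodies as products, and take

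$$\begin{aligned}\theta={}&(x_5\to x_6)\wedge(x_1x_4\to x_2)\wedge(x_2x_4\to x_1)\wedge(x_2x_4\to x_3)\\&\wedge(x_2x_4\to x_5)\wedge(x_3x_4\to x_2)\wedge(x_3x_6\to x_4).\end{aligned}$$

The head $x_2$ occurs twice. The first clause has span $\{x_5,x_6\}$ and is kept. All other clauses have span $V$. In the iteration for $V$, we have $\beta=(x_5\to x_6)$ and $H=\{x_1,\dots,x_5\}$. The bodies are $B_1=x_1x_4$, $B_2=x_2x_4$, $B_3=x_3x_4$ and $B_4=x_3x_6$, and the sets $D(i,j)$ are as follows.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $i=1$ | $\emptyset$ | $x_2$ | $x_3$ | $x_3,x_5$ |
| $i=2$ | $x_1$ | $\emptyset$ | $x_3$ | $x_3,x_5$ |
| $i=3$ | $x_1$ | $x_2$ | $\emptyset$ | $x_5$ |
| $i=4$ | $x_1,x_4$ | $x_2,x_4$ | $x_4$ | $\emptyset$ |

Apart from $N$ itself, the lower sets of $x_1,\dots,x_5$ are, respectively, $\{2,3,4\}$, $\{1,3,4\}$, $\{1,2\}$, $\{4\}$ and $\{1,2,3\}$. With anchors 1 and 2, node 3 shields node 4, and nothing else is shielded. Pruning leaves $J=\{1,2,3\}$.

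The only cluster is $C=\{4\}$, with $O(C)=\{3\}$ and $Y(C,3)=\emptyset$. The cyclic order $1,2,3$ is admissible. It gives the parts $\{1\}$, $\{2\}$ and $\{3,4\}$, with

$$\Delta_1=\{x_2\},\qquad\Delta_2=\{x_3\},\qquad\Delta_3=\{x_1,x_4,x_5\}.$$

The recursive call on $\{3,4\}$ assigns $x_5$ to node 3 and $x_4$ to node 4. It may assign $x_1$ to either, say to node 3. The algorithm returns

$$(x_5\to x_6)\wedge(x_1x_4\to x_2)\wedge(x_2x_4\to x_3)\wedge(x_3x_4\to x_1)\wedge(x_3x_4\to x_5)\wedge(x_3x_6\to x_4).$$

## 5. Conclusions and Open Questions

A theory with unique explanations can be revised efficiently and returned with unique explanations. In the worst case, however, an efficient algorithm must propose theories along the way in which many variables have several explanations.

Corollary 5 concerns how many heads must be repeated, but not how often. Is efficient revision possible with hypotheses in which every variable is the head of at most two clauses? Can equivalence to such a formula be decided in polynomial time? Does Theorem 16 extend to formulas that may also contain one headless clause? Finally, Proposition 18 concerns only the exact distance. Can a polynomial-time algorithm return a revision that uses a number of edits polynomial in $d$ and $\log n$?
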